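\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.9in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\hs}{\hat\sigma^2}
\newcommand{\htau}{\hat\tau^2}

\begin{document}
\begin{center}
{\large\bf Iterated empirical Bayes estimation of the null variance:\\
A short proof of the lower bound and a corrected FDR guarantee}\\[.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The iterated empirical Bayes (ITEB) procedure of Guan, Chen and Wong estimates the variance of the null effects by repeatedly discarding significant genes. The central theorem about it is a lower bound on the estimate in terms of the number of true discoveries. We give a short proof of this theorem, with its original assumptions and constants. The proof describes the output as the largest solution of one inequality, and checks that inequality with elementary tools.

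We also revisit the other guarantees for ITEB. The upper bound and the power statement take a few lines each. The false discovery rate (FDR) statement is false as printed: under its assumptions the FDR can tend to one. We prove FDR control for the Benjamini--Hochberg set computed from the ITEB estimate, and we bound the FDR of the original rejection set with the necessary extra term.
\end{abstract}

\section{Introduction}

Knocking down a transcription factor changes the expression of many genes that are not its direct targets. \citet{GCW}, GCW below, therefore give the null effects in the two-group model \citep{Efron} a Gaussian distribution with unknown variance $\tau^2$. Their ITEB procedure alternates between estimating $\tau^2$ and removing significant genes. Each removal lowers the estimate and may cause further removals, so the main theoretical task is to show that the estimate does not fall too far. This is their Theorem 3.5. It takes up most of their proofs, and their FDR statement rests on it. (All numbering and comments refer to the arXiv version.)

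We know of no proof other than the original. It follows the estimate through the iterations on an intersection of six events. These are controlled with Mills' ratio bounds, Stirling's formula and the moment generating function of a truncated $\chi^2$ variable. We replace this machinery by three observations:
\begin{enumerate}
\item The output of ITEB is the largest $v$ at which an explicit function $H(v)$ is non-negative. A lower bound therefore needs only the sign of $H$ at one point.
\item By Jensen's inequality, a single law of large numbers bounds the sum of squares over every subset of the nulls.
\item The $\chi^2_1$ tail is a mixture of exponentials \citep{Craig}. This shows in one line how an error in $\tau^2$ affects a null p-value.
\end{enumerate}

Several ingredients are not new. From GCW we keep the separate accounting of removed nulls and retained non-nulls, the counting of null p-values at deterministic variances, the truncation of the non-null terms, and the ranking argument for the upper bound. The first observation is an instance of the principle that a monotone iteration finds a greatest fixed point (cf.\ \citealp{Tarski}). The second is the usual device for maximal inequalities \citep{BLM}. Our FDR argument uses self-consistency \citep{BR} and the leave-one-out analysis of the BH procedure \citep{BH,FZ}, which \citet{RV} apply to other estimated Gaussian nulls. It is known that passing to a subset of the BH rejections can destroy FDR control \citep{FR,KSB}. We show that this happens for ITEB.

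Section \ref{sec:model} recalls the model and the procedure. Section \ref{sec:prop} states the results, and section \ref{sec:example} gives the counterexample. The theorems of section \ref{sec:prop} are proved in Appendix \ref{app:thm} and the lemmas in Appendix \ref{app:lem}. No result of GCW is used.

\section{Statistical model and estimation procedure}\label{sec:model}
\subsection{Statistical model}

There are $N$ independent genes, split into nulls $A_0$ and non-nulls $A_1$. Write $n=|A_0|$ and $\gamma=|A_1|/N$. For gene $i$ we observe two independent variables,
\[
x_i\mid\mu_i\sim N(\mu_i,\sigma_i^2),\qquad \hs_i\sim\sigma_i^2\chi^2_m/m .
\]
The effect $\mu_i$ is $N(0,\tau^2)$ for $i\in A_0$ and has an unknown density $g_i$ for $i\in A_1$. Let $\tilde F_i$ be the survival function of $x_i^2/(\tau^2+\hs_i)$ under the null hypothesis for gene $i$, and let $\lambda(\alpha)=\max_i\tilde F_i^{-1}(\alpha)$.

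\subsection{Estimation procedure}

For a trial variance $v\ge0$, put
\[
p_i(v)=\tilde F_i\Big(\frac{x_i^2}{v+\hs_i}\Big).
\]
Let $J^1(v)$ be the BH rejection set at level $\alpha_1$. That is, $J^1(v)=\{i:p_i(v)\le\alpha_1r/N\}$ for the largest $r$ such that this set has at least $r$ elements, and then $r=|J^1(v)|$. Let $J(v)=J^1(v)\cap\{i:p_i(v)\le\alpha_2\}$. Both sets grow when p-values decrease, and hence when $v$ decreases. Put $y_i=x_i^2-\hs_i$ and $\htau_S=[\,|S|^{-1}\sum_{i\in S}y_i]_+$. The procedure analyzed by GCW is the following.

\noindent\rule{\textwidth}{.4pt}
\centerline{\bf ITEB}
Start from $S_0=\{1,\dots,N\}$. For $k=1,2,\dots$, set $J^1_k=J^1(\htau_{S_{k-1}})$, $J_k=J(\htau_{S_{k-1}})$ and $S_k=S_{k-1}\setminus J_k$. At the first step $K$ with $S_K=S_{K-1}$, return $\htau=\htau_{S_K}$.

\noindent\rule{\textwidth}{.4pt}

\section{Properties of ITEB}\label{sec:prop}

The setting is that of GCW. As $N\to\infty$, the level $\alpha_1\in(0,\frac1{2e})$ is fixed, and $\alpha_2\to0$ with $N\alpha_2/\log^2N$ bounded away from $0$. The variance $\tau^2\ge0$ may depend on $N$ in any way.

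\begin{assumption}\label{a1}
The integer $m\ge5$ is fixed. For positive constants $c$ and $C$, we have $\gamma<1-c$ and, after rescaling, $1\le\sigma_i^2\le C$ for all $i$.
\end{assumption}
\begin{assumption}\label{a2}
There are positive constants $L$ and $\epsilon$ such that $D_i=x_i^2-(1+\epsilon)\hs_i$ satisfies $E[D_i\mid D_i\le L(\tau^2+1)]\ge(1+\epsilon)\tau^2$ for all $i\in A_1$.
\end{assumption}
\begin{assumption}\label{a3}
$\gamma\to0$ and $\gamma\lambda(\alpha_2)\to0$.
\end{assumption}

Put $B=\tau^2+C$ and $h(t)=t\log(1/t)$. For real $l\ge0$ define
\[
\Delta_1=B\sqrt{\frac{\log N}N},\qquad
t_l=\max\Big(\frac{\log^2N}N,\min\Big(\frac lN,2\alpha_2\Big)\Big),\qquad
\tau_l^2=[\tau^2-\Delta_1-3Bh(t_l)]_+ .
\]
The main result is Theorem 3.5 of GCW.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $R_K=|J_K\cap A_1|$. Under Assumptions \ref{a1} and \ref{a2}, $P(\htau\ge\tau^2_{R_K})\to1$.
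\end{theorem}

Since $t_l\le t_N\to0$, the next statement is immediate.

\begin{corollary}\label{cor}
Under Assumptions \ref{a1} and \ref{a2}, $P(\htau\ge[\tau^2-\delta B]_+)\to1$ for every $\delta>0$.
\end{corollary}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{a1} and \ref{a3}, $P(\htau\le\tau^2+\delta B)\to1$ for every $\delta>0$.
\end{theorem}

We turn to testing. A set $\mathcal R$ is \emph{self-consistent} if $p_i(\htau)\le\alpha_1|\mathcal R|/N$ for all $i\in\mathcal R$. Its FDR is $E[\,|\mathcal R\cap A_0|/(|\mathcal R|\vee1)]$.

\begin{theorem}[FDR control]\label{thm:fdr}
Under Assumptions \ref{a1} and \ref{a2},
\begin{align*}
\mathrm{FDR}(J_K^1)&\le(1-\gamma)\alpha_1+o(1),\\
\mathrm{FDR}(J_K)&\le(1-\gamma)\alpha_1+P(J_K\text{ is not self-consistent})+o(1).
\end{align*}
\end{theorem}

\begin{remark}
Theorem 3.8 of GCW asserts that $\lim\mathrm{FDR}(J_K)\le\alpha_1$. The first display of its proof takes $J_K$ to be self-consistent. This can fail, though only when $|J_K|<N\alpha_2/\alpha_1<|J_K^1|$. Section \ref{sec:example} shows that the extra term cannot be dropped.
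\end{remark}

\begin{theorem}[Power]\label{thm:power}
Let $\phi_{i,\alpha}=\one\{p_i(\htau)\le\alpha\}$ and $\phi^*_{i,\alpha}=\one\{p_i(\tau^2)<\alpha\}$. Suppose that Assumptions \ref{a1} and \ref{a3} hold, and that the variables $z_i^2=x_i^2/(E\mu_i^2+\sigma_i^2)$, $i\in A_1$, have densities bounded by a constant. Then
\[
\liminf_{N\to\infty}\ \inf_{i\in A_1}\ \inf_{\alpha}\ \big(P(\phi_{i,\alpha}=1)-P(\phi^*_{i,\alpha}=1)\big)\ge0 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:upper} is Theorem 3.7 of GCW. Their Theorem 3.10 is printed with suprema in place of the infima, and in that form it follows by taking $\alpha=1$. Theorem \ref{thm:power} is the uniform statement that their proof addresses. It includes the condition $\gamma\lambda(\alpha_2)\to0$, which that proof uses through the upper bound, and omits their tail condition on $z_i^2$.
\end{remark}

\section{Example: Failure of FDR control for $J_K$}\label{sec:example}

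Bounded non-null effects can make the BH set large, while the most extreme observations still come from the nulls. The cut-off $\alpha_2$ then keeps mostly false discoveries.

\begin{theorem}[Counterexample]
For every $\alpha_1\in(0,\frac1{2e})$, there is a model satisfying Assumptions \ref{a1} and \ref{a2}, with $\alpha_2=1/\log N$, in which $\mathrm{FDR}(J_K)\to1$.
\end{theorem}

\begin{proof}
Take $m=5$, $\sigma_i^2=1$ and $\tau^2=3$. By Lemma \ref{lem:tail}(1), the common survival function satisfies $\tilde F(q)=e^{-(3/8+o(1))q}$. Let $|A_1|=\lfloor N/\mu^2\rfloor$, with non-null effects uniform on $[\mu-1,\mu]$. Fix $\mu$ so large that, for $i\in A_1$,
\[
E[x_i^2-2\hs_i]>6,\qquad P\big(x_i^2\ge\mu(4+\hs_i)\big)>\tfrac12,\qquad \tilde F(\mu)\le\alpha_1/(2\mu^2).
\]
The first condition gives Assumption \ref{a2} with $\epsilon=1$ and $L$ large.

The estimates are non-increasing (Lemma \ref{lem:H}), and $\htau_{S_0}$ converges in probability to a limit below $4$. Together with Corollary \ref{cor}, this gives $2\le\htau\le4$ with probability tending to one. By the other two conditions, with probability tending to one at least $N/(2\mu^2)$ genes have $p_i(\htau)\le\alpha_1/(2\mu^2)$. The BH cut-off then exceeds $\alpha_2$, so
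\[
J_K=\{i:x_i^2\ge q(\htau+\hs_i)\},\qquad q=\tilde F^{-1}(\alpha_2)\sim\tfrac83\log\log N .
\]
This set contains every null with $x_i^2\ge5q$ and $\hs_i\le1$, an event of probability $e^{-(5/8+o(1))q}$. It contains a non-null only if $x_i^2\ge2q$, an event of probability at most $e^{-(1+o(1))q}$. Apply Chebyshev's inequality to the first count, whose mean tends to infinity, and Markov's inequality to the second. We get $|J_K\cap A_1|/|J_K\cap A_0|\to0$ in probability.
\end{proof}

\section{Discussion}

The lower bound for ITEB comes down to a comparison inside the single sum $H(v)$. Lowering $v$ by $d$ adds $nd$ to the null part, while removing a small fraction $t$ of the nulls subtracts less than $3nBh(t)$. The level $\alpha_2$ is useful for estimation because it keeps $t$ small. For reporting discoveries, the set with an FDR guarantee under the original assumptions is $J_K^1$, which the procedure already computes.

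\appendix
\section{Proof of Theorems \ref{thm:lower}, \ref{thm:upper}, \ref{thm:fdr} and \ref{thm:power}}\label{app:thm}

Assumption \ref{a1} is in force and $N$ is large. ``With high probability'' means with probability tending to one. Bounds written with $\lesssim$, $O$ or $o$ are uniform in $i$ and $\tau^2$. We use Chebyshev's association inequality: $E[f_1(X)f_2(X)]\ge Ef_1(X)\,Ef_2(X)$ when $f_1,f_2$ are monotone in the same direction, with the reverse inequality for opposite directions.

Let $\psi(s)=P(\chi_1^2\ge s)$, $a_i=\tau^2/(\tau^2+\sigma_i^2)$ and $r_0=\log\log N$. The numbers $\tau_l^2$ are non-increasing in $l$ and lie in $I=[\tau_N^2,\tau^2]$. With $\Lambda=\log(1/\alpha_2)\le\log N$, the length of this interval satisfies $|I|\le\Delta_1+3Bh(t_N)=o(B/\Lambda)$.

\begin{lemma}\label{lem:tail}
(1) We have $\psi(q)\le\tilde F_i(q)\lesssim q^{-9/4}$, and $\tilde F_i(q)=e^{-(a_i/2+o(1))q}$ as $q\to\infty$.

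(2) For $i\in A_0$, uniformly over real $r\in[1,N]$, we have $P(p_i(\tau_r^2)\le\alpha_1r/N)\le(1+o(1))\alpha_1r/N$. Also $P(p_i(\tau^2+d)\le u)\le ue^{-d\psi^{-1}(u)/(2B)}$ for $d\ge0$ and $0<u<1$.

(3) Fix $\eta>0$. With high probability, for all real $r\in[r_0,N]$, at most $(1+\eta)n\alpha_1r/N$ nulls have $p_i(\tau_r^2)\le\alpha_1r/N$.
\end{lemma}

Put $q_0=\psi^{-1}(\alpha_2)\to\infty$. By part (1),
\begin{equation}\label{eq:rej}
p_i(v)\le\alpha_2\quad\Longrightarrow\quad x_i^2\ge q_0(v+\hs_i)\quad\Longrightarrow\quad y_i-v\ge x_i^2/2>0 .
\end{equation}

\begin{lemma}\label{lem:H}
Let $H(v)=\sum_{i\notin J(v)}(y_i-v)$. The ITEB estimates are non-increasing in $k$, and
\[
\htau=\max\big(\{0\}\cup\{v\ge0:H(v)\ge0\}\big),\qquad J_K=J(\htau),\qquad J_K^1=J^1(\htau).
\]
\end{lemma}

The next two lemmas also use Assumption \ref{a2}. Increasing $L$ preserves that assumption, so let $L\ge1+\epsilon$. Put
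\[
b=\tau^2+1\in[B/C,B],\qquad G_i=\epsilon b/2+[D_i-Lb]_+,\qquad f(t)=2.5\,t\log(3/t).
\]
The function $f$, with $f(0)=0$, increases on $[0,1]$, and $f(1.1t)\le2.9h(t)$ for small $t$.

\begin{lemma}\label{lem:sum}
With high probability, for all $v\in I$,
\[
H(v)\ge n(\tau^2-v-\Delta_1)-nBf\Big(\frac{|J(v)\cap A_0|}n\Big)+\sum_{i\in A_1\setminus J(v)}G_i .
\]
\end{lemma}

\begin{lemma}\label{lem:cap}
With high probability, the following holds for all $v\in I$ and $u\ge\alpha_2$. If at least $4Nu$ non-nulls have $p_i(v)\le u$ and at most $N\alpha_2$ have $p_i(v)\le\alpha_2$, then $\sum_{i\in A_1\setminus J(v)}G_i\ge2.9NBh(\alpha_2)$.
\end{lemma}

\subsection*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Work on the events of Lemma \ref{lem:tail}(3) with $\eta=0.1$ and of Lemmas \ref{lem:sum} and \ref{lem:cap}. Let $l=R_K$ and suppose that $\htau<v:=\tau_l^2$. Then $J(v)\subseteq J_K$ contains at most $l$ non-nulls, and $H(v)<0$ by Lemma \ref{lem:H}. Put $V=|J(v)\cap A_0|$. Since $v>0$, Lemma \ref{lem:sum} gives
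\begin{equation}\label{eq:contra}
nBf(V/n)>3nBh(t_l)+\sum_{i\in A_1\setminus J(v)}G_i .
\end{equation}
For $u\in[t_l,\alpha_1]$ and $r=Nu/\alpha_1$ we have $t_r\ge t_l$, so $\tau_r^2\le v$. Hence Lemma \ref{lem:tail}(3) gives
\begin{equation}\label{eq:count}
|\{i\in A_0:p_i(v)\le u\}|\le1.1nu,\qquad t_l\le u\le\alpha_1 .
\end{equation}
Let $u_*=\alpha_1|J^1(v)|/N$ be the BH cut-off. There are two cases.
\begin{enumerate}
\item Suppose $\min(u_*,\alpha_2)\le t_l$. Then $V\le1.1nt_l$ by \eqref{eq:count}, so $f(V/n)\le2.9h(t_l)$. This contradicts \eqref{eq:contra}.
\item Suppose $\min(u_*,\alpha_2)>t_l$, which forces $l\le Nt_l$. By \eqref{eq:count}, the number of non-nulls in $J^1(v)$ is at least $(1/\alpha_1-1.1)Nu_*\ge4Nu_*>l$. So $J^1(v)\ne J(v)$, which means that $u_*>\alpha_2$ and $J(v)=\{i:p_i(v)\le\alpha_2\}$. As $l<N\alpha_2$, Lemma \ref{lem:cap} shows that the right side of \eqref{eq:contra} is at least $2.9NBh(\alpha_2)$. The left side is at most this, because $V\le1.1n\alpha_2$ by \eqref{eq:count}. This is again a contradiction.\qedhere
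\end{enumerate}
\end{proof}

\begin{remark}
Lemma \ref{lem:cap} covers a case that the original proof misses. When the BH cut-off exceeds $\alpha_2$, the inclusion $B_{2,l}\subseteq B_{1,l}$ claimed there needs $J_k^1$ to contain at most $l$ non-nulls, whereas this is known only for $J_k$. If $R_K$ is replaced by $|J_K^1\cap A_1|$, our second case ends at ``$4Nu_*>l$'' and Lemma \ref{lem:cap} is not needed.
\end{remark}

\subsection*{Proof of Theorem \ref{thm:upper}}
\begin{proof}
If $\htau>0$, then $H(\htau)\ge0$. By \eqref{eq:rej}, restoring the removed nulls only increases this sum, so
\[
n\htau\le\sum_{i\in A_0}y_i+\sum_{i\in A_1\setminus J_K}x_i^2 .
\]
The first sum is $n\tau^2+O_p(B\sqrt N)$. The $j$th smallest p-value in $A_1\setminus J_K$ exceeds $\min(\alpha_1j/N,\alpha_2)$, since otherwise its gene would be in $J_K$. That gene therefore has
\[
x_i^2\le\big(\lambda(\alpha_1j/N)+\lambda(\alpha_2)\big)(\htau+1)(\hs_i+1).
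\]
Lemma \ref{lem:tail}(1) gives $\sum_{j\le N}\lambda(\alpha_1j/N)^2\lesssim\sum_{j\le N}(N/j)^{8/9}\lesssim N$. By the Cauchy--Schwarz and Markov inequalities, the second sum is at most $(\htau+1)N\,O_p(\sqrt\gamma+\gamma\lambda(\alpha_2))$. Thus $\htau\le\tau^2+o_p(B)+(\htau+1)o_p(1)$, and the claim follows.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:fdr}}
\begin{proof}
Let $\mathcal R(\cdot)$ be $J^1(\cdot)$ or $J(\cdot)$, and put $r=|\mathcal R(\htau)|$ and
\[
Q=\frac{|\{i\in A_0\cap\mathcal R(\htau):p_i(\htau)\le\alpha_1r/N\}|}{r\vee1}.
\]
This is the false discovery proportion whenever $\mathcal R(\htau)$ is self-consistent, as $J_K^1$ always is. It suffices to show that $EQ\le\alpha_1n/N+o(1)$.

\emph{Leaving one gene out.} Deleting a gene can raise the early estimates, so we restrict attention to $v\le M:=\tau^2+B/\sqrt{\log N}$. Let a superscript $(i)$ mean that $p_i(\cdot)$ is replaced by $0$, and define
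\[
w_i=\sup\big(\{0\}\cup\{v\in[0,M]:H^{(i)}(v)\ge0\}\big),\qquad r_i=|\mathcal R^{(i)}(w_i)|\ge1 .
\]
These do not depend on gene $i$. If $y_i\ge M\ge v$, then all genes $j$ in $J^{(i)}(v)\supseteq J(v)$ have $y_j\ge v$, so $H(v)\ge H^{(i)}(v)$. By Lemma \ref{lem:H},
\begin{equation}\label{eq:loo1}
y_i\ge M\quad\Longrightarrow\quad\htau\ge w_i\text{ and }r\le r_i .
\end{equation}
Lowering a rejected p-value changes neither rejection set. So if $i\in J_K$ and $\htau\le M$, then $H^{(i)}(\htau)=H(\htau)$ and $w_i\ge\htau$. Hence
\begin{equation}\label{eq:loo2}
i\in J_K\text{ and }\htau\le M\le y_i\quad\Longrightarrow\quad r=r_i .
\end{equation}

\emph{A good event.} Let $u=\alpha_1r_0/N$, so that $u\le\alpha_2$, $\psi^{-1}(u)\ge\log N$ and $\tau_{r_0}^2=\tau_0^2$. For $i\in A_0$, Lemma \ref{lem:tail}(2) gives $P(p_i(M)\le u)\le ue^{-\sqrt{\log N}/2}$. By \eqref{eq:rej} and association in $x_i^2$ given $\hs_i$, it also gives
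\[
P\big(p_i(\tau_0^2)\le u,\ y_i<M\big)\le P\big(p_i(\tau_0^2)\le u\big)\,P\big(x_i^2<2(M-\tau_0^2)\big)\lesssim u(\log N)^{-1/4}.
\]
Both bounds are $o(1/N)$. Fix $\eta>0$. Let $\Omega$ be the event that neither of these two events occurs for any null, that the conclusion of Lemma \ref{lem:tail}(3) holds, and that $\htau\ge\tau_r^2$. Since $r\ge R_K$, Theorem \ref{thm:lower} gives $P(\Omega)\to1$.

\emph{Taking expectations.} On $\Omega\cap\{r>r_0\}$ we have $Q\le(1+\eta)\alpha_1n/N$. On $\Omega\cap\{r\le r_0\}$, a null counted by $Q$ has $p_i(\tau_0^2)\le p_i(\htau)\le u<p_i(M)$, so it satisfies the hypothesis of \eqref{eq:loo2}. Conditioning on $r_i$ and using Lemma \ref{lem:tail}(2),
\[
E[Q;\Omega,r\le r_0]\le\sum_{i\in A_0}E\frac{\one\{r_i\le r_0,\ p_i(\tau_0^2)\le\alpha_1r_i/N\}}{r_i}\le(1+o(1))\frac{\alpha_1}N\sum_{i\in A_0}P(r_i\le r_0).
\]
Finally, $\pi_i:=P(y_i\ge M)\ge P(x_i^2\ge4B,\ \hs_i\le2C)\ge\psi(4C)/2$. By independence, \eqref{eq:loo1} and a variance bound,
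\[
\sum_{i\in A_0}P(r_i\le r_0)\le E\Big[\one\{r\le r_0\}\sum_{i\in A_0}\frac{\one\{y_i\ge M\}}{\pi_i}\Big]\le nP(r\le r_0)+O(\sqrt n).
\]
Adding the two ranges of $r$ gives $EQ\le(1+\eta)\alpha_1n/N+o(1)$, and $\eta$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:power}}
\begin{proof}
We may take $0<\alpha<1$. Suppose that $\htau\le\tau^2+\delta B$, $\phi^*_{i,\alpha}=1$ and $\phi_{i,\alpha}=0$. Then $s<z_i^2<s(1+\rho)$, where
\[
s=\frac{\tilde F_i^{-1}(\alpha)(\tau^2+\hs_i)}{E\mu_i^2+\sigma_i^2},\qquad\rho=\delta(1+C/\hs_i).
\]
Since $z_i^2$ has mean $1$ and bounded density, this has probability $\lesssim\min(1/s,s\rho)\le\sqrt\rho$ given $\hs_i$. Also $E\sqrt\rho\lesssim\sqrt\delta$. By Theorem \ref{thm:upper}, the loss of power is at most $O(\sqrt\delta)+o(1)$, uniformly in $i$ and $\alpha$. Let $\delta\to0$.
\end{proof}

\section{Proof of Lemmas \ref{lem:tail}--\ref{lem:cap}}\label{app:lem}

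\subsection*{Proof of Lemma \ref{lem:tail}}
\begin{proof}
Writing a standard normal pair in polar coordinates gives Craig's formula: $\psi(s)=Ee^{-sY}$ for $s\ge0$, where $Y=1/(2\sin^2\Theta)\ge1/2$ and $\Theta$ is a uniform angle. So $\psi$ is convex on $[0,\infty)$, and by association,
\begin{equation}\label{eq:psi}
\psi(s)\psi(t)\le\psi(s+t)\le\psi(s)e^{-t/2},\qquad s,t\ge0 .
\end{equation}
The first inequality also holds for $s<0$, where $\psi(s)=1$.

(1) We have $\tilde F_i(q)=E\psi(qW_i)$, where $W_i=a_i+(1-a_i)U$ and $U\sim\chi_m^2/m$ is independent of $Y$. Jensen's inequality gives $\tilde F_i\ge\psi$. Since $W_i\ge\min(1,U)$ and $m\ge5$, the null statistic has a bounded moment of order $9/4$, so $\tilde F_i(q)\lesssim q^{-9/4}$. Finally, $0\le YW_i-a_i/2\le Y':=Y-\frac12+YU$, whence $Ee^{-qY'}\le e^{a_iq/2}\tilde F_i(q)\le1$. The fixed variable $Y'$ has essential infimum $0$, so $Ee^{-qY'}=e^{-o(q)}$.

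(2) Put $q=\tilde F_i^{-1}(u)$ and $t=qd/(\tau^2+\sigma_i^2)$. Then $P(p_i(\tau^2\pm d)\le u)=E\psi(qW_i\pm t)$. By \eqref{eq:psi}, this is at most $ue^{-t/2}$ for the plus sign, which is the second claim. For the minus sign it is at most $u/\psi(t)$. Take $u=\alpha_1r/N$ and $d=\tau^2-\tau_r^2$. Then $q\lesssim(N/r)^{4/9}$ by (1), so with $s=\min(r/N,2\alpha_2)$,
\[
t\lesssim N^{4/9}\sqrt{\frac{\log N}N}+s^{-4/9}h(s)\to0
\]
uniformly in $r$. Hence $\psi(t)\to1$.

(3) By (2) and the Chernoff bound for independent indicators, the claim with $\eta/2$ fails at a given integer $r$ with probability at most $e^{-c'r}$, for a constant $c'>0$. The sum over $r\ge r_0$ tends to $0$. The count is non-decreasing in $r$, so rounding up gives the claim for real $r$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:H}}
\begin{proof}
By \eqref{eq:rej}, each step removes only genes whose $y_i$ exceeds the current average. So $S_k$ is never empty, the estimates are non-increasing, the sets $J_k$ grow, and $S_k=J_k^c$. At termination $J_K=J(\htau)$ and $J_K^1=J^1(\htau)$, and $H(\htau)=0$ unless $\htau=0$.

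Now suppose $H(v)\ge0$. By \eqref{eq:rej}, the average of $y_i$ over any non-empty set containing $J(v)^c$ is at least $v$. The set $S_0$ contains $J(v)^c$, and so does $S_k$ whenever $\htau_{S_{k-1}}\ge v$. Hence no estimate falls below $v$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:sum}}
\begin{proof}
\emph{Nulls.} Since $Ee^{0.4\chi_1^2}=\sqrt5<3$, with high probability $\sum_{i\in A_0}e^{0.4x_i^2/B}\le3n$. For every non-empty $T\subseteq A_0$, Jensen's inequality then gives
\[
\exp\Big(\frac{0.4}{B|T|}\sum_{i\in T}x_i^2\Big)\le\frac{3n}{|T|},\qquad\text{that is,}\qquad\sum_{i\in T}x_i^2\le nBf(|T|/n).
\]
Take $T=J(v)\cap A_0$. The nulls contribute at least $\sum_{i\in A_0}(y_i-\tau^2)+n(\tau^2-v)-nBf(|T|/n)$ to $H(v)$.

\emph{Non-nulls.} Fix $\theta\in(0,1]$ with $(L+\epsilon)P(\chi_m^2/m\le\theta)\le\epsilon/2$, and set
\[
\zeta_i=\epsilon\hs_i-(L+\epsilon)b\,\one\{\hs_i\le\theta\},\qquad
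\xi_i=(D_i-\tau^2-\epsilon b/2+\zeta_i)\one\{D_i\le Lb\}.
\]
We claim that $(y_i-v-G_i)\one\{i\notin J(v)\}\ge\xi_i$ for all $v\in I$. As $y_i=D_i+\epsilon\hs_i$ and $Lb\ge\tau^2+\epsilon b/2$, this is immediate unless $D_i\le Lb$ and $i\in J(v)$. In that case \eqref{eq:rej} gives $(q_0-1-\epsilon)(v+\hs_i)\le Lb$. Thus $\tau^2+\hs_i\le|I|+o(b)\le\theta(\tau^2+1)$, so $\hs_i\le\theta$. Then $\zeta_i\le-Lb$ and $\xi_i\le0$, as required.

Given $x_i$, both $\zeta_i$ and $\one\{D_i\le Lb\}$ are non-decreasing in $\hs_i$. Also $E\zeta_i\ge\epsilon-\epsilon b/2$. By association and Assumption \ref{a2},
\[
E\xi_i\ge P(D_i\le Lb)\,(\epsilon\tau^2-\epsilon b/2+E\zeta_i)\ge0 .
\]
Moreover $|\xi_i|\lesssim B+\hs_i$. So $\sum_{A_0}(y_i-\tau^2)+\sum_{A_1}\xi_i$, which does not involve $v$, has non-negative mean and variance $O(NB^2)$. By Chebyshev's inequality it exceeds $-n\Delta_1$ with high probability.
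\end{proof}

\subsection*{Proof of Lemma \ref{lem:cap}}
\begin{proof}
At least $3Nu$ non-nulls have $\alpha_2<p_i(v)\le u$, and none of them is in $J(v)$. If $u>\alpha_2\Lambda^2$, the bound $G_i\ge\epsilon b/2$ suffices. For $u\le\alpha_2\Lambda^2$ we show that few of them can have $G_i<B\Lambda$. Put $\bar G_i=\min(1,G_i/(B\Lambda))$. Call $i\in A_1$ \emph{deficient} if $\bar G_i<1$ and $\alpha_2<p_i(v)\le\alpha_2\Lambda^2$ for some $v\in I$. We claim that
\begin{equation}\label{eq:def}
P(i\text{ is deficient})=o(E\bar G_i).
\end{equation}
For a deficient gene, $-\log p_i(v)\sim\Lambda$, so Lemma \ref{lem:tail}(1) gives
\begin{equation}\label{eq:window}
v+\hs_i=(a_i/2+o(1))\,x_i^2/\Lambda .
\end{equation}
In particular $D_i\sim x_i^2$, and $G_i<B\Lambda$ implies $x_i^2\le(1+o(1))B\Lambda$. Then \eqref{eq:window} gives $\tau^2\le(1/2+o(1))B$. So no gene is deficient unless $B\le3C$.

Let $B\le3C$. Deficiency requires $x_i^2=O(\Lambda)$. Given $x_i$, by \eqref{eq:window} and the bound on $|I|$, it also confines $\hs_i$ to an interval of length $o((1+x_i^2)/\Lambda)$. Since $\hs_i$ has bounded density,
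\[
P(i\text{ is deficient}\mid x_i)=o(1)\min\big(1,(1+x_i^2)/\Lambda\big).
\]
On the other hand, $G_i\gtrsim1+x_i^2$ on the event $\hs_i\le2C$, which is independent of $x_i$ and has probability at least $1/2$. This proves \eqref{eq:def}.

By Chebyshev's inequality, $\sum_{A_1}E\bar G_i=O_p(1)(1+\sum_{A_1}\bar G_i)$. By \eqref{eq:def} and Markov's inequality, the number of deficient genes is therefore $o_p(1)(1+\sum_{A_1}\bar G_i)$, where the $o_p(1)$ does not involve $u$ or $v$. At most $N\alpha_2$ non-nulls lie in $J(v)$, so $\Sigma=\sum_{A_1\setminus J(v)}\bar G_i$ satisfies
\[
\Sigma\ge3N\alpha_2-o_p(1)(1+N\alpha_2+\Sigma).
\]
Hence $\Sigma\ge2.9N\alpha_2$ with high probability. Multiplying by $B\Lambda$ completes the proof.
\end{proof}

\end{document}
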